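# TaperTS: The Price of Conditioning for Pooled Quadratic Summaries in One-Shot Federated Forecasting of Stationary Gaussian Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedTinyTS replaces the dense moments of a linear forecaster with input length $L$ and horizon $H$ by $L+H$ lag values that can be averaged across clients. We ask how large such a summary must be to retain the accuracy of dense regression. Our model has independent stationary Gaussian series of length $n$, with a common covariance of condition number at most $\kappa$. The server sees the averages of $m$ quadratic forms chosen independently of the data. For $H\le 8L$ and $n\ge44L$, we prove that

$$m=\Theta\Big(L\min\Big\{L,\;1+\frac{\log\kappa}{\log(n/L)}\Big\}\Big)$$

values are necessary and sufficient to come within a factor of two of the worst-case risk of dense regression on $n/2$ windows per series, as the number of series grows. The upper bound is attained by TaperTS, which forms lag profiles from successive differences of a smooth taper. The lower bound holds for every decoder and for randomized summaries. We also show that linear compressions of the unweighted dense moments, such as FedTinyTS with unit weights, need $\Omega(L^2)$ values once $\kappa$ exceeds a fixed power of $n$.

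## 1 INTRODUCTION

Linear models are competitive in long-term time series forecasting (Zeng et al., 2023), and federated learning (FL) can fit them in one round. Each client uploads a Gram moment and a cross-moment, and the server solves the pooled normal equations (Alsulaimawi, 2026). This upload has order $L^2+LH$ values.

FedTinyTS (Anonymous, 2027) shortens it to one value per time lag. Its analysis proves convergence as the local series grow with the conditioning held fixed. It also bounds the compression error by reconstruction residuals divided by a smallest eigenvalue. These results leave open whether sensitivity to conditioning comes from the analysis, from the particular summary, or from compression itself. The distinction matters because a series with strong periodic components and little noise is both highly predictable and badly conditioned.

Three questions follow. **(1) Better summaries.** Can a few more values per lag remove the dependence on conditioning, while the messages remain averageable? **(2) Necessary size.** How many values does any such summary need? **(3) Order of operations.** Is it enough to form the dense moments first and compress them afterwards?

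We answer these questions for pooled, data-independent quadratic summaries of independent, identically distributed stationary Gaussian series. The contributions are as follows.

- We construct TaperTS, which sends $s(2L+H-1)$ values. For $n\ge4(3L+H)$, its compression term in the risk is at most of order $\kappa\,(22L/n)^{2s}/N$, where $N$ counts the series (Theorem 2).
- For $L\le m\le c_\gamma L^2$, $n\ge2(L+H)$ and large $N$, we show that every summary of size $m$ has worst-case risk at least $\kappa^{1-\gamma}(L/n)^{C_\gamma m/L}/N$, for each $\gamma\in(0,1)$ (Theorem 3). Dense regression has asymptotic risk $O(\log\kappa/N)$. The two theorems determine the necessary size when $H\le8L$ and $n\ge44L$ (Theorem 1).
- For $n\ge2(L+H)$ and large $N$, we show that linearly compressing the unweighted dense moments below about $L^2/32$ values costs a factor $\kappa/\mathrm{poly}(n)$ in the worst case, whatever the decoder (Theorem 4).

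## 2 RELATED WORK

**Analytic FL and lag structure.** FedRidge aggregates dense moments and also considers random projections (Alsulaimawi, 2026). Zhang et al. (2026) parameterize a stationary linear forecaster with $L+H-1$ coefficients. Our results show that estimating these coefficients accurately can take far more than $L+H$ pooled statistics. The moments of a single series have low displacement rank (Morf et al., 1977), so one row and the two ends of the series determine them. That description cannot be averaged across clients. Averageable messages are what secure aggregation (Bonawitz et al., 2017) and the broadcast of FedTinyTS use.

**Compressed covariance estimation.** Romero et al. (2015) study when compression preserves identifiability of a structured covariance. Chen et al. (2015) recover structured covariances from quadratic measurements. Eldar et al. (2020) bound the sample complexity of Toeplitz estimation in spectral norm, and they list relative error as an open direction. Bruzzone & Kaveh (1984) study the information lost by using sample autocorrelations in ARMA estimation. We know of no earlier trade-off between size and conditioning that holds over all quadratic summaries.

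**Tapers and proof tools.** Tapering against spectral leakage is classical (Thomson, 1982; Dahlhaus, 1988), and our taper is a standard convolution of boxes. Our addition is to transmit its differences, which reconstruct the tapered dense moments to high order. The lower bound uses the van Trees argument (Gill & Levit, 1995), a Cartan-type estimate (Levin, 1996), and a log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). We prove the versions that we need.

## 3 PROPOSED METHOD

The clients together hold $N$ series. A series $X=(X_0,\dots,X_{n-1})$ has input windows $\mathbf x_u=(X_{u+i})_{i<L}$ and targets $\mathbf y_u=(X_{u+L+h})_{h<H}$. TaperTS has two integer parameters, a profile count $1\le s\le L$ and a window count $q\ge L$. They must leave a slack $g=n-q-3L-H\ge1$.

### 3.1 Phase 1: Tapered Local Compression

Let $w$ be the convolution of the uniform distribution on $\{L,\dots,L+q-1\}$ with $s$ copies of the uniform distribution on $\{0,\dots,\lceil g/s\rceil-1\}$. The tapered dense moments are

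$$S[i,j]=\sum_u w(u)X_{u+i}X_{u+j}=\sum_t w(t-i)X_tX_{t+j-i},\qquad i<L,\quad j<L+H.$$

Along a diagonal, the position $i$ enters only through a shift of $w$. We expand this shift in the differences $\nabla w(t)=w(t-1)-w(t)$. Each series contributes the $s(2L+H-1)$ values

$$r_d[k]=\sum_t \nabla^dw(t)\,X_tX_{t+k},\qquad 0\le d<s,\quad -L<k<L+H. \tag{1}$$

The choice of $g$ keeps every index inside the series.

### 3.2 Phase 2: Analytic Global Solve

From the averaged profiles $\bar r_d$, the server forms

$$\hat S[i,j]=\sum_{d<s}\binom id\,\bar r_d[j-i]. \tag{2}$$

It splits $\hat S=[\hat G,\hat C]$ after column $L$ and returns $\hat\Theta=\hat G^{-1}\hat C$, or zero if $\hat G$ is singular.

The matrix $\hat G$ is not symmetrized. Every error term in the normal equations then contains a forecast residual as a factor, which is why only the first power of $\kappa$ appears in Theorem 2.

## 4 PERFORMANCE GUARANTEES

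### 4.1 Setup

Throughout, $\kappa\ge4$, $n\ge2(L+H)$ and $\beta=n/L$. The series are independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma$ lies in

$$\mathcal P_\kappa=\{\Sigma\in\mathbb R^{n\times n}\text{ symmetric Toeplitz}:\ I\preceq\Sigma\preceq\kappa I\}.$$

Let $G$ be the leading $L\times L$ block of $\Sigma$. Let $\Theta_\Sigma$ be the optimal linear forecaster, with residuals $\mathbf e_u=\mathbf y_u-\Theta_\Sigma^\top\mathbf x_u$ and error $\sigma_\Sigma^2=\mathbb E\|\mathbf e_0\|_2^2$. The relative excess mean squared error of $\Theta$ is

$$\mathcal E(\Theta)=\|G^{1/2}(\Theta-\Theta_\Sigma)\|_F^2\,/\,\sigma_\Sigma^2 .$$

A *pooled quadratic protocol of size $m$* consists of symmetric matrices $Q_1,\dots,Q_m$ and a measurable decoder. The decoder receives the average of $(X^\top Q_kX)_{k\le m}$ over the $N$ series and returns $\hat\Theta$. Both parts may depend on $L,H,n,N,\kappa$ and on shared random coins. The *risk* of the protocol is

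$$\mathcal R=\sup_{\Sigma\in\mathcal P_\kappa}\mathbb E\min\{\mathcal E(\hat\Theta),1\}.$$

The baseline is dense least squares on $q$ consecutive windows per series. By the central limit theorem, its scaled error $N\mathcal E$ has a limit law with mean

$$\mathcal D_q(\Sigma)=\sigma_\Sigma^{-2}\;\mathbb E\Big\|G^{-1/2}\frac1q\sum_{u<q}\mathbf x_u\mathbf e_u^\top\Big\|_F^2 .$$

Lemma 1 shows that $\mathcal D_q(\Sigma)\le C\log\kappa$ for $q\ge L$. Put $\mathcal D^\star=\sup_{\Sigma\in\mathcal P_\kappa}\mathcal D_{\lfloor n/2\rfloor}(\Sigma)$. A sequence of protocols, one for each $N$, *matches dense regression* if $\limsup_N N\mathcal R\le2\mathcal D^\star$. Let $m^\star$ be the least size of such a sequence.

### 4.2 Communication Cost

**Theorem 1 (Optimal summary size).** *If $H\le8L$ and $n\ge44L$, then, with absolute implied constants,*

$$m^\star=\Theta\Big(L\min\Big\{L,\;1+\frac{\log\kappa}{\log\beta}\Big\}\Big).$$

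A linear payload is therefore possible for large $L$ exactly when $\kappa\le(n/L)^{O(1)}$. This includes the limit $n\to\infty$ at fixed conditioning, in which FedTinyTS is analyzed. The five main FedTinyTS benchmarks satisfy both length conditions.

### 4.3 Forecasting Performance

Theorem 1 follows from two finite-sample bounds, neither of which needs $H\le8L$.

**Theorem 2 (Risk of TaperTS).** *Let $\chi=2\kappa\,(L/q)\,(2eL/g)^{2s}$ if $s<L$, and $\chi=0$ if $s=L$. For every $\Sigma\in\mathcal P_\kappa$ and $0<\zeta<1$,*

$$\mathbb E\min\{\mathcal E(\hat\Theta),1\}\le\frac{\big(\sqrt{\mathcal D_q(\Sigma)}+\sqrt\chi\big)^2}{(1-\zeta)^2N}+2\exp\Big(5L-\frac{c\,\zeta^2N}{1+\chi}\Big).$$

This comparison with dense regression holds for each process separately. For scale, take the Traffic dimensions $L=96$, $H=720$ and $n=14{,}035$, with $q=\lfloor n/2\rfloor$. Each added profile divides $\chi$ by more than 130. Three profiles use 2,733 values, against $L^2+LH=78{,}336$, and give $\chi<10^{-6}\kappa L/q$.

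**Theorem 3 (Lower bound for all pooled quadratic protocols).** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If $L\le m\le L^2/C_\gamma$ and $N\ge2n+6$, then every pooled quadratic protocol of size $m$ has*

$$\mathcal R\ \ge\ \beta^{-C_\gamma m/L}\,\min\Big\{\frac{\kappa^{1-\gamma}}N,\ n^{-7}\Big\}.$$

The exponent one on $\kappa$ in Theorem 2 thus cannot be lowered. The decay in $s$ is also optimal up to the constant in its exponent.

### 4.4 Representation Efficiency

Call a pooled quadratic protocol *moment-linear* if each transmitted value is a linear function of $\sum_u\mathbf x_u\mathbf x_u^\top$ and $\sum_u\mathbf x_u\mathbf y_u^\top$, summed over all windows. Examples are the lag profiles of FedTinyTS with unit weights and the random projections of FedRidge.

**Theorem 4 (Lower bound for compressing dense moments).** *There is an absolute constant $C$ with the following property. If $L\ge11$, $\kappa\ge n^C$ and $N\ge2n+6$, then every moment-linear protocol of size $m<\binom{\lfloor(L-3)/4\rfloor}{2}$ has*

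$$\mathcal R\ge n^{-C}\min\{\kappa/N,\,1\}.$$

For example, let $H\le8L$, $n=L^2$ and $\kappa=n^{C+1}$, with $L$ large. TaperTS matches dense regression with $O(L)$ values. A moment-linear protocol needs $(1/32-o(1))L^2$.

## 5 CONCLUSION

For stationary Gaussian series with $H\le8L$ and $n\ge44L$, the ratio $\log\kappa/\log(n/L)$ determines the size of an accurate pooled quadratic summary. Differences of a taper attain this size, while linear compression of the unweighted moments in general does not.

Three limits remain. The lower bounds do not cover a server that inspects individual uploads, or data-dependent weights such as the Huber and precision weights of the full FedTinyTS protocol. For $H\gg L$, our size bounds do not match. Finally, the results concern the global model under a common law, and we report no experiments.

## A MATHEMATICAL NOTATION

Time indices start at zero. A vector $p$ is identified with the polynomial $\sum_tp_tz^t$ and is padded with zeros when needed. The constants $c,C>0$ are absolute and may change between lines.

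| Notation | Meaning |
|---|---|
| $v_{<L}$ | First $L$ coordinates of $v$ |
| $\theta_h$, $a_h=z^{L+h}-\theta_h(z)$ | Column $h$ of $\Theta_\Sigma$ and its error filter, so $(\Sigma a_h)_{<L}=0$ |
| $V$, $V_{\mathbb C}$ | Real and complex spans of $Q_1,\dots,Q_m$; their elements satisfy $A^\top=A$ |
| $\Vert A\Vert_\Gamma^2$ | $\operatorname{Tr}\big(A^*(I+\Gamma)A\big)$, for $\Gamma\succeq0$ |
| $\Delta$ | A real symmetric Toeplitz $n\times n$ matrix |

## B THEORETICAL ANALYSIS

### B.1 Risk of Dense Regression

For centered jointly Gaussian $U_t,W_t$ and real $c_t$,

$$\operatorname{Var}\sum_tc_tU_tW_t\le2\sum_{t,t'}c_tc_{t'}\,\mathbb E[U_tU_{t'}]\,\mathbb E[W_tW_{t'}]. \tag{B1}$$

This is the inequality $\operatorname{Var}(\xi^\top M\xi)=\|M\|_F^2+\operatorname{Tr}M^2\le2\|M\|_F^2$ for a standard Gaussian vector $\xi$.

**Lemma 1 (Dense baseline).** *If $q\ge L$ and $\Sigma\in\mathcal P_\kappa$, then $\mathcal D_q(\Sigma)\le C\log\kappa$.*

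Dense regression is therefore almost insensitive to conditioning.

*Proof.* Let $\mu$ be a symmetric spectral measure for $\Sigma$, and let $\phi(\omega)=|q^{-1}\sum_{u<q}e^{\mathrm iu\omega}|^2\le1$. Apply (B1) to each coordinate of $G^{-1/2}\mathbf x_u$ and of $\mathbf e_u$. Since $\sum_h\int|a_h|^2d\mu=\sigma_\Sigma^2$, we get $\mathcal D_q\le2\sup_\alpha t_\alpha$. Here $t_\alpha$ is the trace of the form

$$p\mapsto\int\phi(\omega-\alpha)\,|p(e^{\mathrm i\omega})|^2\,d\mu(\omega)$$

relative to $\int|p|^2d\mu$, on complex polynomials of degree below $L$. All its eigenvalues are at most one.

Suppose $p$ vanishes to order $k\ge1$ at $e^{\mathrm i\alpha}$ and $\int|p|^2d\mu=1$, so that $\|p\|_2\le1$. On the arc $|\omega-\alpha|\le k/(2eL)$, Taylor's theorem gives

$$|p(e^{\mathrm i\omega})|\le\sqrt L\,(L|\omega-\alpha|)^k/k!\le2^{-k}\sqrt L .$$

Testing $\Sigma\preceq\kappa I$ on modulations of $\sum_{t<L}z^t$ shows that every arc of length $1/L$ has mass at most $4\kappa/L$. Our arc therefore contributes at most $Ck\kappa4^{-k}$. Outside it, $\phi(\omega-\alpha)\le C/k^2$.

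These polynomials form a subspace of codimension $k$. The $(k+1)$-th largest eigenvalue is thus at most $\min\{1,\,Ck\kappa4^{-k}+C/k^2\}$. Summing over $k$ proves the lemma. □

### B.2 Proof of Theorem 2

**Reconstruction error.** Newton's formula with remainder gives

$$\epsilon_i(t):=w(t-i)-\sum_{d<s}\binom id\nabla^dw(t)=\sum_{l=0}^{i-s}\binom{i-1-l}{s-1}\nabla^sw(t-l).$$

The coefficients on the right sum to $\binom is\le(eL/s)^s$, and the sum is empty when $s=L$. Applying one difference to each short box shows $\|\nabla^sw\|_2\le(2s/g)^sq^{-1/2}$. Hence

$$\|\epsilon_i\|_2\le(2eL/g)^sq^{-1/2},\qquad\sum_t\epsilon_i(t)=0.$$

For one series, let $\hat S_1$ be its reconstruction (2) and put $E=S-\hat S_1$. Stationarity gives $\mathbb EE=0$. For $v\in\mathbb R^{L+H}$,

$$(Ev)_i=\sum_t\epsilon_i(t)X_tW_t,\qquad W_t=\sum_jv_jX_{t+j-i}.$$

By the Schur product theorem, $\operatorname{Cov}(X)\circ\operatorname{Cov}(W)\preceq\kappa I\circ\operatorname{Cov}(W)=\kappa\,(v^\top\Sigma v)I$. Inequality (B1) therefore yields

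$$\mathbb E\|Ev\|_2^2\le\chi\;v^\top\Sigma v. \tag{B2}$$

**Normal equations.** The matrix $S$ is a convex combination of unweighted moments over $q$ consecutive windows. Convexity and stationarity give $\sum_h\mathbb E\|G^{-1/2}Sa_h\|_2^2\le\sigma_\Sigma^2\mathcal D_q$. The vectors $\hat S_1a_h$ are centered. Using (B2), $G\succeq I$ and independence of the series,

$$\sum_h\mathbb E\|G^{-1/2}\hat Sa_h\|_2^2\le\sigma_\Sigma^2\big(\sqrt{\mathcal D_q}+\sqrt\chi\big)^2/N .$$

We have $\hat\theta_h-\theta_h=\hat G^{-1}\hat Sa_h$. This gives the first term of the theorem on the event $\|G^{-1/2}\hat GG^{-1/2}-I\|_2\le\zeta$.

**The complementary event.** For unit vectors $u,v$, the quantity $u^\top(G^{-1/2}\hat GG^{-1/2}-I)v$ averages $N$ independent centered Gaussian quadratic forms. By convexity and (B2), each has standard deviation at most $\sqrt2+\sqrt\chi$. Its subexponential norm is then at most $C\sqrt{1+\chi}$. Bernstein's inequality and a union bound over two $1/4$-nets of size at most $9^L$ (Vershynin, 2018, Sections 2.8 and 4.4) give the second term. □

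### B.3 Information Content of a Pooled Summary

In this subsection the coins are fixed, $Y$ is the pooled summary, and $N\ge2n+6$.

**Lemma 2 (Fisher information).** *Let $\Sigma\succeq I$, and let $\dot\ell$ be the score of the full data in direction $\Delta$. Then*

$$\mathbb E\big(\mathbb E[\dot\ell\mid Y]\big)^2\le N\sup_{A\in V\setminus0}\frac{\operatorname{Tr}(A\Delta)^2}{\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2}+16n\|\Delta\|_F^2 .$$

Only the information carried by the mean of the summary grows with $N$.

*Proof.* Let $W$ be the sample second-moment matrix of $\Sigma^{-1/2}X$. Write $\Sigma^{-1/2}\Delta\Sigma^{-1/2}=U+B$, where $U$ lies in $\Sigma^{1/2}V\Sigma^{1/2}$ and $B$ is orthogonal to that space. Then

$$\dot\ell=\tfrac N2\operatorname{Tr}U(W-I)+u,\qquad u=\tfrac N2\operatorname{Tr}B(W-I).$$

The first term has variance $\frac N2\|U\|_F^2$, and $\|U\|_F^2$ is the supremum in the statement.

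The density $f(W)\propto\det(W)^{(N-n-1)/2}e^{-N\operatorname{Tr}W/2}$ is $C^2$ when extended by zero. Put $v=\partial_B\log f(W)$. Translating $W$ along $B$ leaves $Y$ unchanged. Integration along these lines gives

$$\mathbb E[v\mid Y]=0,\qquad\mathbb E[uv]=-\tfrac N2\|B\|_F^2,\qquad\mathbb Ev^2=\tfrac{N-n-1}2\,\mathbb E\operatorname{Tr}(W^{-1}BW^{-1}B).$$

The last trace is at most $\operatorname{Tr}(W^{-2}B^2)$. By von Rosen (1988),

$$\mathbb EW^{-2}=\frac{N^2(N-1)}{(N-n)(N-n-1)(N-n-3)}\,I .$$

Since $\mathbb Eu^2=\frac N2\|B\|_F^2$, it follows that

$$\mathbb E(\mathbb E[u\mid Y])^2\le\mathbb E(u+v)^2\le\frac N2\Big(\frac{N(N-1)}{(N-n)(N-n-3)}-1\Big)\|B\|_F^2\le8n\|B\|_F^2 .$$

Combine the two terms, using $(a+b)^2\le2a^2+2b^2$ and $\|B\|_F\le\|\Delta\|_F$. □

**Lemma 3 (Accuracy forces low-variance forms).** *Let $\Gamma$ be real Toeplitz with $0\preceq\Gamma\preceq(\kappa/4)I$, and let $0<\delta\le1/2$. Write $a_h$ and $\sigma_0^2$ for the error filters and optimal error of $\Sigma_0=2I+\Gamma$. There is a prior on $\mathcal P_\kappa$, depending only on $\Gamma$ and $\delta$, with the following property.*

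*Suppose the prior average of $\mathbb E\min\{\mathcal E,1\}$ is at most $\mathcal B$. Let $1\le H_0\le H$ and $\varepsilon^2=5\sigma_0^2\mathcal B/H_0$. Let $p_0,\dots,p_{K-1}\in\mathbb C^L$ be orthonormal with $\Gamma p_b=0$. Then there are $h<H_0$ and $A_0,\dots,A_{K-1}\in V_{\mathbb C}$ such that, for all $b$ and $\Delta$,*

$$\sum_{b'}\|A_{b'}\|_\Gamma^2\le N\varepsilon^2,\qquad\big|\operatorname{Tr}(A_b\Delta)-p_b^\top\Delta a_h\big|\le\Big(\frac{4\sqrt n\,\varepsilon}\delta+3\delta\|a_h\|_2\Big)\|\Delta\|_F .$$

This lemma removes the decoder from the problem and leaves a statement about the space $V$.

*Proof.* Expand $\Sigma-\Sigma_0$ in a Frobenius-orthonormal basis of the symmetric Toeplitz matrices. Give the $n$ coordinates independent densities $t^{-1}\cos^2(\pi x/2t)$ on $[-t,t]$, where $t=\delta/\sqrt n$. The prior has Fisher information $\pi^2n\delta^{-2}\|\Delta\|_F^2$ in direction $\Delta$. On its support,

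$$\|\Sigma-\Sigma_0\|_F\le\delta,\qquad I+\Gamma\preceq\Sigma\preceq\kappa I,\qquad\sigma_\Sigma^2\le\tfrac54\sigma_0^2 .$$

The normal equations give $\theta_h(\Sigma)-\theta_h(\Sigma_0)=G^{-1}((\Sigma-\Sigma_0)a_h)_{<L}$, which has norm at most $\delta\|a_h\|_2$. Since $2\sum_h\|a_h\|_2^2\le\sigma_0^2$, all the $\Theta_\Sigma$ lie in a Frobenius ball of diameter at most $\sigma_0$. Project $\hat\Theta$ onto this ball. The squared Frobenius error of the projection is at most $\frac54\sigma_0^2\min\{\mathcal E(\hat\Theta),1\}$.

For some $h<H_0$, the functionals $\psi_b=2p_b^\top\theta_h(\Sigma)$ are therefore estimated by bounded functions of $Y$, with total Bayes squared error at most $\varepsilon^2$.

Let $\psi$ be the real or imaginary part of one $\psi_b$, with estimator $\hat\psi$ and Bayes squared error $\varepsilon_\psi^2$. Integration by parts gives

$$\mathbb E\,\partial_\Delta\psi=\mathbb E\big[(\hat\psi-\psi)(\dot\ell+\dot\ell_{\rm prior})\big].$$

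We may replace $\dot\ell$ by $\mathbb E[\dot\ell\mid Y,\Sigma]$, which is uncorrelated with the prior score. Also $\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\ge\|A\|_\Gamma$. Let $\Delta^\sharp\in V$ represent the functional $A\mapsto\operatorname{Tr}(A\Delta)$ in the inner product of $\|\cdot\|_\Gamma$. Cauchy–Schwarz and Lemma 2 give

$$|\mathbb E\,\partial_\Delta\psi|^2\le\varepsilon_\psi^2\big(N\|\Delta^\sharp\|_\Gamma^2+16n\delta^{-2}\|\Delta\|_F^2\big).$$

Apply the Riesz representation theorem on the image of $\Delta\mapsto(\sqrt N\Delta^\sharp,\,4\sqrt n\,\Delta/\delta)$. It gives $\mathbb E\,\partial_\Delta\psi=\operatorname{Tr}((A+B)\Delta)$, where

$$A\in V,\qquad\|A\|_\Gamma^2\le N\varepsilon_\psi^2,\qquad\|B\|_F\le4\sqrt n\,\varepsilon_\psi/\delta .$$

Combining real and imaginary parts defines $A_b$.

Finally, $\partial_\Delta\psi_b=(2G^{-1}p_b)^\top\Delta\,a_h(\Sigma)$. Because $\Sigma_0p_b=2p_b$, we have $\|2G^{-1}p_b-p_b\|_2\le\delta$. Together with $\|a_h(\Sigma)-a_h\|_2\le\delta\|a_h\|_2$, this puts $\partial_\Delta\psi_b$ within $3\delta\|a_h\|_2\|\Delta\|_F$ of $p_b^\top\Delta a_h$. □

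### B.4 An Averaging Estimate

**Lemma 4.** *Let $0<\gamma<1$ and $\tau=e^{-12/\gamma}$. Let $f$ be entire, with $|f|\le1$ on the unit disc and $f(0)\ne0$. On any interval $J\subset[-\tau,\tau]$ of length $\tau/3$, the average of $\log|f|$ is at least $(1+\gamma)\log|f(0)|$.*

A lower bound at one frequency thus transfers to a random nearby frequency.

*Proof.* Factor out the zeros $z$ in the open disc to get $-\log|f|=u+\sum_zu_z$. Here $u\ge0$ is harmonic and $u_z(x)=\log|(1-\bar zx)/(x-z)|\ge0$.

For $u$, and for $u_z$ with $|z|\ge\sqrt\tau$, apply Harnack's inequality on the disc of radius $\sqrt\tau$. It bounds the values on $J$ by $(1+\sqrt\tau)/(1-\sqrt\tau)\le1+\gamma$ times the value at zero.

For $|z|<\sqrt\tau$ and $x\in J$,

$$u_z(x)-u_z(0)\le\log2+\log\Big(1+\frac\tau{|x-z|}\Big)\le\log2+\sqrt{\frac\tau{|x-\operatorname{Re}z|}} .$$

The right side has average at most $\log2+2\sqrt6<6\le\gamma u_z(0)$. Summing the terms proves the claim. □

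### B.5 Proof of Theorem 3

We add strong sinusoids at random frequencies, in $T$ stages. If the protocol is accurate, each stage raises a log-determinant on $V$ by order $\gamma L\log\kappa$. That log-determinant never exceeds $m\log\kappa$.

We prove the bound with $\kappa^{1-2\gamma}$, which suffices after halving $\gamma$. Let $\mathcal R>0$ be any upper bound on the risk.

**Step 1: The hard processes.** Set

$$T=\Big\lceil\frac{16m}{\gamma L}\Big\rceil,\qquad K=\Big\lfloor\frac L{4T}\Big\rfloor,\qquad\nu=\Big\lceil\frac nK\Big\rceil,\qquad\lambda=\frac\kappa{16T}.$$

For large $C_\gamma$ we have $4T\le L$. Hence $K\ge L/(8T)$ and $4T\beta\le\nu\le9T\beta$. Since $\beta\ge2$, factors such as $\nu$ and $C^T$ are at most $\beta^{CT}$.

For $b<K$, define

$$v_b(\omega)=(K\nu)^{-1/2}\big(e^{\mathrm it(\omega+2\pi b)/K}\big)_{t<n},\qquad F(\omega)=[v_0(\omega),\dots,v_{K-1}(\omega)].$$

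For real $\omega$ these columns are truncations of orthonormal vectors, so $\|F(\omega)\|_2\le1$. For complex $\omega$, $\|v_b(\omega)\|_2\le e^{\nu|\operatorname{Im}\omega|}$. For a list $Z$ of at most $2T$ real frequencies, put

$$\Gamma(Z)=2\lambda\operatorname{Re}\sum_{\omega\in Z}F(\omega)F(\omega)^* .$$

This matrix is Toeplitz and satisfies $0\preceq\Gamma(Z)\preceq(\kappa/4)I$. Under $2I+\Gamma(Z)$, the $K$ subsequences indexed by residues modulo $K$ are independent. Each has spectral measure $\mu_Z$, which consists of density $1/\pi$ and atoms of mass $\lambda/\nu$ at $\pm\omega$ for $\omega\in Z$.

Let $J=[\pi/2-T/\nu,\ \pi/2]$, and let $\alpha_j=\pi/2+(T+j)/\nu$ for $1\le j\le T$. All these frequencies lie in $[\pi/4,3\pi/4]$. Fix a list $Z\subset J$ with $|Z|<T$, and set

$$Z_j=Z\cup\{\alpha_i:i\ne j\}.$$

**Step 2: Their optimal filters.** Fix $j$. Let $P$ be the monic polynomial with roots $e^{\pm\mathrm i\omega}$ for $\omega\in Z_j$. Its degree $d$ is at most $4T-4$.

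Write $L+h=Ku+k$ with $0\le k<K$, so that $4T\le u<\nu$. Let $f(z)=z^u-(z^u\bmod P)$. Then $z^kf(z^K)$ is an admissible error filter for horizon $h$, and it lies in the kernel of $\Gamma(Z_j)$. The coefficients of $f/P$ are complete symmetric polynomials in the roots of $P$. Hence $\|f\|_1\le2^d\binom ud\le\beta^{CT}$. Optimality of $a_h$ gives

$$\|a_h\|_2\le\beta^{CT},\qquad\sigma_0^2\le H\beta^{CT}. \tag{B3}$$

Put $\xi=e^{\mathrm i\alpha_j}$. Let $p$ be $(z-\bar\xi)P(z)$, scaled to have $\|p\|_2=1$. The scaling divides by at most $2^{4T}$. Roots in the lower half-plane are at distance at least one from $\xi$, and the others are at distance at least half their angular distance. Each $\omega\in Z$ has $|\alpha_j-\omega|\ge1/(9\beta)$, and

$$\prod_{i\ne j}|\alpha_j-\alpha_i|=\frac{(j-1)!\,(T-j)!}{\nu^{T-1}}\ge(18e\beta)^{-T}.$$

Hence $|p(\xi)|\ge\beta^{-CT}$.

For $h<\min\{H,K\}$, the target is a one-step forecast within its subsequence. Thus $a_h(z)=z^k\Phi(z^K)$, where $\Phi$ is the monic orthogonal polynomial for $\mu_{Z_j}$ of degree $u\in[4T,8T]$. Let $\varphi_l$ be the orthonormal polynomials and $\varphi_l^*$ their reversals. The Christoffel–Darboux formula (Simon, 2005, Section 2.2) states that

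$$\sum_{l<u}\overline{\varphi_l(\xi)}\varphi_l(z)=\frac{\overline{\varphi_u^*(\xi)}\varphi_u^*(z)-\overline{\varphi_u(\xi)}\varphi_u(z)}{1-\bar\xi z}.$$

Let $z\to\xi$. The left side is at least $|p(\xi)|^2/2$, because $\deg p<u$ and $\int|p|^2d\mu_{Z_j}=2$. The right side is at most $2u\sqrt{u+1}\,|\varphi_u(\xi)|$, because $\|\varphi_u\|_2\le1$. Since $|\Phi|\ge|\varphi_u|$, there is a number $\eta=\beta^{-CT}$ such that, for all these $Z$, $j$ and $h$,

$$\frac{|p(\xi)|\,|\Phi(\xi)|}{2\nu}\ge2\eta. \tag{B4}$$

**Step 3: Forms that $V$ must contain.** For $b<K$, define

$$p_b(z)=p(z^K)\,K^{-1/2}\sum_{l<K}e^{-\mathrm il(\alpha_j+2\pi b)/K}z^l .$$

These vectors are orthonormal, have degree below $L$, and lie in the kernel of $\Gamma(Z_j)$.

The matrices $\Delta_{b'}=\operatorname{Re}\,v_{b'}(\alpha_j)v_{b'}(\alpha_j)^*$ are symmetric Toeplitz, with Frobenius norm at most one. Since $p(\bar\xi)=0$, we have

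$$p_b^\top\Delta_{b'}a_h=\tfrac12\big(p_b^\top v_{b'}(\alpha_j)\big)\big(v_{b'}(\alpha_j)^*a_h\big).$$

The matrix $(\sqrt K\,p_b^\top\Delta_{b'}a_h)_{b',b}$ is therefore diagonal. The modulus of each diagonal entry is the left side of (B4).

Set $\delta=n^{-3/2}\beta^{-C_1T}$. Call a pair (coins, $Z$) *good* if, for every $j$, the Bayes risk under the prior of Lemma 3 for $\Gamma(Z_j)$ is at most $2T\mathcal R$. For a good pair, apply Lemma 3 with $H_0=\min\{H,K\}$. By (B3) and $H/H_0\le\nu$, we have $\varepsilon^2\le\beta^{CT}\mathcal R$.

We may assume $\mathcal R\le n^{-7}\beta^{-C_2T}$, since otherwise the theorem holds. Choosing the absolute constants $C_1$ and then $C_2$ large enough ensures

$$K^{3/2}\big(4\sqrt n\,\varepsilon/\delta+3\delta\|a_h\|_2\big)\le\eta .$$

Multiply the forms from Lemma 3 by $\sqrt K$ and call them $A_{jb}$. Define $K\times K$ matrices by

$$M_j(\omega)[b',b]=v_{b'}(\alpha_j)^*A_{jb}\,v_{b'}(\omega).$$

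By symmetry, $M_j(\alpha_j)[b',b]=\operatorname{Tr}(A_{jb}\Delta_{b'})$. So $M_j(\alpha_j)$ is within $\eta$ of the diagonal matrix above in operator norm. With $\rho=\beta^{CT}N\mathcal R$, we obtain

$$\sum_b\|A_{jb}\|_{\Gamma(Z_j)}^2\le K\rho,\qquad|\det M_j(\alpha_j)|\ge\eta^K. \tag{B5}$$

**Step 4: A random frequency.** The function $\det M_j$ is entire. By (B5), $\|M_j(\omega)\|_F^2\le K\rho\,e^{2\nu|\operatorname{Im}\omega|}$. On the disc of radius $3T/(\nu\tau)$ about $\alpha_j$, the AM–GM inequality therefore gives $|\det M_j|^{1/K}\le\sqrt\rho\,e^{3T/\tau}$.

Rescaling this disc to the unit disc maps $J$ to an interval of length $\tau/3$ in $[-\tau,\tau]$. For $\omega$ uniform on $J$, Lemma 4 gives

$$\mathbb E_\omega\log|\det M_j(\omega)|^2\ge K\log\big(\eta^{2+2\gamma}\rho^{-\gamma}e^{-6\gamma T/\tau}\big). \tag{B6}$$

**Step 5: Growth of the potential.** Let $\Psi(Z)$ be the log-determinant of the form $\|\cdot\|_{\Gamma(Z)}^2$ on $V_{\mathbb C}$, relative to the Frobenius form. It never decreases when a frequency is added, and $0\le\Psi\le m\log\kappa$.

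Give $V_{\mathbb C}$ the norm $\|\cdot\|_{\Gamma(Z)}$. Let $\mathsf W:\mathbb C^{KT}\to V_{\mathbb C}$ send the $(j,b)$ basis vector to $A_{jb}$. Then $\|\mathsf W\|_F^2\le KT\rho$ by (B5). Define $\mathsf B:V_{\mathbb C}\to\mathbb C^{KT}$ by

$$(\mathsf BA)_{i,b'}=T^{-1/2}\,v_{b'}(\alpha_i)^*A\,v_{b'}(\omega).$$

Then $\|\mathsf BA\|_2\le\|AF(\omega)\|_F$. Since $A^\top=A$, adding $\omega$ to $Z$ raises the squared norm of $A$ by at least $\lambda\|AF(\omega)\|_F^2$. Hence

$$\Psi(Z\cup\{\omega\})-\Psi(Z)\ge\log\det(I+\lambda\mathsf B\mathsf B^*).$$

Write $\sqrt T\,\mathsf B\mathsf W=M+O$, where $M$ is block diagonal with blocks $M_j(\omega)$. For $i\ne j$ we have $\alpha_i\in Z_j$, so (B5) gives

$$\|O\|_F^2\le\sum_{j,b}\sum_{i\ne j}\|F(\alpha_i)^*A_{jb}\|_F^2\le KT\rho/\lambda .$$

Now factor

$$M=\begin{bmatrix}\sqrt\lambda\,\mathsf B&I\end{bmatrix}\begin{bmatrix}\sqrt{T/\lambda}\;\mathsf W\\-O\end{bmatrix}.$$

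The Cauchy–Binet formula and Cauchy–Schwarz, followed by AM–GM for the second factor, give

$$|\det M|^2\le\det(I+\lambda\mathsf B\mathsf B^*)\,(2T\rho/\lambda)^{KT}.$$

By (B6), every good pair therefore satisfies

$$\mathbb E_\omega\Psi(Z\cup\{\omega\})-\Psi(Z)\ge KT\,\Xi,\qquad\Xi=\log\frac{\lambda\,\eta^{2+2\gamma}}{2T\rho^{1+\gamma}e^{6\gamma T/\tau}} .$$

**Step 6: Summation.** Start from the empty list and add $T$ independent uniform points of $J$. Before each addition, the sum of the $T$ Bayes risks has expectation at most $T\mathcal R$. By Markov's inequality, the current pair is good with probability at least $1/2$.

If $\Xi>0$, summing the increments gives

$$m\log\kappa\ge\tfrac12KT^2\,\Xi\ge\frac{LT}{16}\,\Xi\ge\frac m\gamma\,\Xi .$$

In every case, then, $\Xi\le\gamma\log\kappa$. Rearranging gives $\rho^{1+\gamma}\ge\kappa^{1-\gamma}\beta^{-C_\gamma T}$. Hence $N\mathcal R\ge\kappa^{1-2\gamma}\beta^{-C_\gamma m/L}$, after enlarging $C_\gamma$. □

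### B.6 Proof of Theorem 1

**Upper bound.** Take $q=\lfloor n/2\rfloor$. Then $g\ge n/4$, so $2eL/g\le22/\beta\le\beta^{-1/6}$. Also $\mathcal D^\star\ge\mathcal D_q(I)=L/q$. The choice

$$s=\min\big\{L,\ \lceil3\log(20\kappa)/\log\beta\rceil\big\}$$

gives $\chi\le\mathcal D^\star/10$. Since $(1+10^{-1/2})^2<2$, Theorem 2 with small $\zeta$ shows that $m^\star\le10Ls$.

**Lower bound.** Take a matching sequence of size $m$. We first show that $m\ge L$. Apply Lemma 3 with $\Gamma=0$, $H_0=1$, $\delta=N^{-1/4}$ and $p_b=z^b$ for $b<L$, fixing coins for which the Bayes risk is $O(1/N)$. Here $a_0=z^L$. The $L$ functionals $\Delta\mapsto\operatorname{Tr}(A_b\Delta)$ converge to the linearly independent functionals $\Delta\mapsto\Delta[b,L]$. So the $A_b$ are independent for large $N$.

If $m>L^2/C_{1/2}$, the bound holds. Otherwise, Theorem 3 and Lemma 1 give

$$\kappa^{1/2}\beta^{-C_{1/2}m/L}\le C\log\kappa\le C\kappa^{1/4}.$$

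Since $m\ge L$, this implies $m\ge cL\log\kappa/\log\beta$. □

### B.7 Proof of Theorem 4

We use processes with $L-1$ spectral lines. For each of them, an accurate moment-linear protocol must contain one essentially unique form, and these forms are linearly independent. As before, $\mathcal R>0$ is any upper bound on the risk.

**Step 1: The hard processes.** Put $M=L-1$ and $\epsilon=1/(100L)$. Let $\mathcal I$ be the set of pairs of even integers with $2\le k<l\le M/2-1$. Then $|\mathcal I|=\binom{\lfloor(L-3)/4\rfloor}2>m$. For $(k,l)\in\mathcal I$, let

$$P(z)=1+z^M+\epsilon\,(z^k+z^l+z^{M-l}+z^{M-k}).$$

The function $e^{-\mathrm iM\omega/2}P(e^{\mathrm i\omega})$ is real and within $4\epsilon$ of $2\cos(M\omega/2)$. It therefore changes sign within $2\pi\epsilon/M$ of each point $(2j+1)\pi/M$. So $P$ has $M$ distinct roots $\xi$ on the unit circle. Their $M\times M$ Vandermonde matrix is within $2\pi\epsilon M<1/2$ of $\sqrt M$ times a unitary matrix, so its singular values are at least one. This has two consequences for polynomials $f$ of degree at most $2n$.

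1. The remainder satisfies $\|f\bmod P\|_2^2\le\sum_\xi|f(\xi)|^2$.
2. Taking the quotient or remainder by $P$ is a linear map of norm $n^{O(1)}$. Indeed, each coefficient of the quotient of $z^u$ is a coefficient of some $z^{u'}\bmod P$.

Let $v_\xi=(\xi^t)_{t<n}$ and

$$\Gamma=\frac\kappa{4nM}\sum_\xi v_\xi v_\xi^* .$$

This matrix satisfies the hypotheses of Lemma 3, and $\Gamma P=0$. The filters $z^{L+h}-(z^{L+h}\bmod P)$ show that $\sigma_0^2\le n^{O(1)}$.

The leading $L\times L$ block of $\Gamma$ has kernel spanned by $P$. By interlacing, its other eigenvalues are at least $\kappa/(4nM)$. No two exponents of $P$ are adjacent, so $(zP)_{<L}$ is orthogonal to $P$. The normal equations give $a_0=zP-2G^{-1}(zP)_{<L}$, and hence $\|a_0-zP\|_2\le n^{O(1)}/\kappa$.

**Step 2: The required form.** Fix coins for which all $|\mathcal I|$ Bayes risks are at most $L^2\mathcal R$. Put

$$\vartheta=\sqrt{N\mathcal R/\kappa}+\sqrt{\mathcal R}/\delta+\delta+1/\kappa .$$

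Write $\approx$ for equality of coefficients up to $n^{O(1)}\vartheta$, with an absolute exponent. Identify a matrix $A$ with the polynomial $A(x,y)=\sum A[i,j]x^iy^j$. Lemma 3, with $H_0=K=1$ and $p_0=P/\|P\|_2$, gives after rescaling a form $A\in V_{\mathbb C}$ such that

$$A(x,\xi)\approx0\ \text{ for every root }\xi,\qquad A(x,1/x)\approx\tfrac12(x+1/x)P(x)P(1/x). \tag{B7}$$

The first relation follows from the bound on $\|A\|_\Gamma$. The second holds because the traces $\operatorname{Tr}(A\Delta)$ record the diagonal sums of $A$.

Let $q=n-L-H+1$. Since the protocol is moment-linear,

$$A(x,y)=B(x,y)\cdot\frac1q\sum_{u<q}(xy)^u .$$

Here $B$ is symmetric and has degree below $L+H\le q$ in each variable. Each of its monomials has degree at most $M$ in at least one variable.

Multiply this identity by $1-xy$, set $y=\xi$, and compare the coefficients of $x^i$ for $i<q$. This gives $B(x,\xi)\approx0$. Divide $B$ by $P(y)$ and by $P(x)$, using symmetry and the two consequences from Step 1. The double quotient is symmetric, and each of its monomials is constant in one variable. So for some polynomial $Q$ of degree at most $H$,

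$$B(x,y)\approx\big(Q(x)+Q(y)\big)P(x)P(y).$$

Now set $y=1/x$. We have $B(x,1/x)=A(x,1/x)$ and $P(1/x)=x^{-M}P(x)$. Comparing with (B7) and dividing twice by $P$ gives $Q(x)\approx x/2$. Therefore

$$B(x,y)\approx\tfrac12(x+y)P(x)P(y).$$

**Step 3: Independence.** For $(k',l')\in\mathcal I$, the coefficient of $x^{k'}y^{l'+1}$ on the right is

$$\tfrac12\big(P_{k'}P_{l'}+P_{k'-1}P_{l'+1}\big)=\tfrac12\epsilon^2\,\mathbf 1\{(k',l')=(k,l)\}.$$

The corresponding coefficients of the $|\mathcal I|$ polynomials $B$ thus form a square matrix $\approx\frac12\epsilon^2I$. The map $B\mapsto A$ is linear and injective, so this matrix has rank at most $m<|\mathcal I|$. Hence $\vartheta\ge n^{-C_3}$ for an absolute constant $C_3$.

Choose $\delta=n^{-C_3}/4$ and assume $\kappa\ge4n^{C_3}$. Then

$$\sqrt{N\mathcal R/\kappa}+\sqrt{\mathcal R}/\delta\ge n^{-C_3}/2,$$

which gives $\mathcal R\ge n^{-C}\min\{\kappa/N,1\}$. □
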